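# Sample Complexity of Certified Robust Reinforcement Learning with KL Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributionally robust reinforcement learning with Kullback–Leibler (KL) uncertainty sets when the learner must decide from its own samples that it may stop. The sharpest known sample sizes depend on $p_\wedge$, the smallest positive nominal transition probability. Samples cannot bound $p_\wedge$ from below while any transition remains unseen. We determine, for every instance, the cost of certifying an $\epsilon$-optimal robust policy and its value when $p_\wedge$ is not given. As $\epsilon\to0$, this cost is bounded, or of order $\epsilon^{-2}$, or of order $(\epsilon\log(1/\epsilon))^{-\alpha}$ with any real $\alpha\ge2$ possible, or exponential. In the last case it is $e^{C/\epsilon}$ up to a power of $\epsilon$, and $C$ is given exactly by a second Bellman equation. One stopping rule attains all these rates. In particular, the worst-path regime, whose complexity does not depend on $\epsilon$ when $p_\wedge$ is known, is exponentially hard to certify outside one explicit case.

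## 1 Introduction

A policy trained in a simulator is usually deployed in a somewhat different environment. Distributionally robust reinforcement learning (RL) [2, 3] guards against this by optimizing the worst-case value over a set of kernels around the simulator's kernel $P^0$. A standard choice lets each row vary in the ball
$$\{q:\mathrm{KL}(q\|P^0_{s,a})\le\delta\}.$$

The tightest sample complexity bounds for this set are due to Wang, Deng, Bastian and Zou [1], who identify a threshold at $\delta=\log(1/p_\wedge)$. Below it, the sample size grows as $\epsilon^{-2}$. At and above it, the adversary can force the worst successor of every state-action pair. The problem then becomes worst-path RL, and with $S$ states and $A$ actions, $\widetilde O(SA/p_\wedge)$ samples suffice for any accuracy.

To draw the prescribed number of samples, one has to know $p_\wedge$. An unobserved transition may have probability zero or $10^{-100}$, and the adversary can use it only in the second case. We therefore ask:

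> How many samples does a learner that is not told $p_\wedge$ need before it *knows* that its policy is $\epsilon$-optimal?

One might hope that a stopping rule adapts to the true $p_\wedge$ at a logarithmic cost. We show that the picture of [1] is reversed instead. After $n$ samples, a transition of probability about $1/n$ cannot be excluded. An adversary that forces the worst visible successor with budget $\kappa$ to spare can raise that probability to about $\kappa/\log n$. Spare budget thus makes the problem easy to learn and hard to certify.

Our contributions are as follows.

- We classify all instances by their certification complexity (Theorems 3.1 and 3.3). The lower bounds hold for adaptive algorithms tailored to the instance, and a single algorithm gives the upper bounds.
- We find the exact exponent in the worst case, non-asymptotically (Theorems 3.2 and 3.4). It is attained by a deterministic instance, for which $p_\wedge=1$.
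- In the worst-path regime, a learner that is promised $p_\wedge\ge p_0$ pays for $p_0$ and not for the true $p_\wedge$ (Corollary 3.5).
- Returning only a policy does not remove the exponential cost. We find the exponent for nearly tied actions (Theorem 3.6).

| Reference | Prior knowledge | $\delta<\log(1/p_\wedge)$ | $\delta=\log(1/p_\wedge)$ | $\delta>\log(1/p_\wedge)$ |
|---|---|---|---|---|
| [1] | $p_\wedge$ | $\widetilde O(\epsilon^{-2})$ | $O(1)$ | $O(1)$ |
| This paper | none | $\Theta(\epsilon^{-2})$ | $\Theta((\epsilon\log\frac1\epsilon)^{-\alpha})$, $\alpha\ge2$ | $\Theta(\epsilon^{-1}e^{C/\epsilon})$ |

*Table 1: Dependence on $\epsilon$ for the four-state instance of Section 3.5 with $\beta>0$.*

### 1.1 Related Work

**Robust RL with KL sets.** The bounds in [1, 5, 6] depend on the smallest transition probabilities, and the bound in [7] depends on a dual variable of the unknown kernel. Some such dependence is known to be necessary. Estimation can be slower than any power of the sample size [8] (see the discussion in [6]), and no root-$n$ bound is uniform over nominal laws [9]. These are the closest earlier results. They concern unfavorable laws, whereas our lower bounds hold at a fixed kernel that may have no rare transitions at all. The worst-path rate used in [1] is from [10].

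**Stopping rules.** Policy certificates were introduced in [12], and fixed-confidence policy identification with a generative model is studied in [13]. Statistical model checking assumes a known floor on transition probabilities [14]. The obstruction caused by unseen mass goes back to Bahadur and Savage [15]. The use of a modulus of continuity to bound errors and confidence intervals goes back to [16, 17]. We also use interval value iteration [18], the sequential change of measure of [19], and the sharp simulation bound of [20]. What is new here is the local modulus of the KL-robust value and the classification that follows from it.

**Other uncertainty sets.** For total variation and $\chi^2$ sets, $\widetilde O(\epsilon^{-2})$ samples suffice uniformly over kernels [11], so a fixed sample size already gives a guarantee.

## 2 Problem Formulation and Preliminaries

The state and action spaces, the rewards $r(s,a)\in[0,1]$, the discount factor $\gamma\in(0,1)$ and the radius $\delta>0$ are known. Let $H=1/(1-\gamma)$ and
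$$\sigma_p(V)=\min\{qV:\mathrm{KL}(q\|p)\le\delta\},\qquad 
\mathcal T_PV(s)=\max_a\,[r(s,a)+\gamma\sigma_{P_{s,a}}(V)].$$
We write $V_P^\pi$ and $V_P^*$ for the robust values under the $(s,a)$-rectangular set centered at $P$. The operator $\mathcal T_P$ is a monotone $\gamma$-contraction with fixed point $V_P^*$ [2]. Hence, for a scalar $\zeta\ge0$,
$$\mathcal T_PU\le U+\zeta\ \Rightarrow\ V_P^*\le U+H\zeta,\qquad 
\mathcal T_PU\le U\ \Rightarrow\ V_P^*\le\mathcal T_PU,\tag{1}$$
and symmetrically for lower bounds.

Put $V^*=V^*_{P^0}$, and let $z$ be a state minimizing $V^*$. Let $\mathcal A^*(s)$ be the set of optimal actions at $s$. A row $(s,a)$ is *optimal* if $a\in\mathcal A^*(s)$.

### 2.1 Strong Duality

The dual form of $\sigma_p$ is [2, 4]
$$\sigma_p(V)=\sup_{\theta>0}\ -\frac1\theta\left(\delta+\log\mathbb E_pe^{-\theta V}\right).\tag{2}$$

For a row $p=P^0_{s,a}$, let $m$ be the minimum of $V^*$ on the support of $p$. Let $B$ be the set of successors attaining it, and put $p_B=p(\cdot\mid B)$. Define the *slack* and the *drop*
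$$\kappa=\delta+\log p(B),\qquad D=m-V^*(z).$$
If $p(B)<1$, let $m+g$ be the second smallest value of $V^*$ on the support. Let $\mathcal Q$ be the set of worst-case distributions for $V^*$. We add subscripts $s,a$ to these symbols when needed. There are three types of rows (compare [4]).

- **Regular** ($\kappa<0$). Some $\theta^*>0$ attains (2). The only worst case is $q\propto pe^{-\theta^*V^*}$, and its divergence is $\delta$.
- **Critical** ($\kappa=0$). The only worst case is $p_B$, and its divergence is $\delta$.
- **Saturated** ($\kappa>0$). The set $\mathcal Q$ consists of all distributions on $B$ in the ball.

A deterministic row is saturated at every radius. For a given $P^0$, critical rows occur at only finitely many radii.

### 2.2 Generative Model and Certificates

An algorithm adaptively queries state-action pairs and receives independent successors. It stops after $\tau$ queries and returns a policy $\widehat\pi$ and a vector $\widehat V$. Let $0<\eta\le1/8$. The algorithm is an *$(\epsilon,\eta)$-certifier* if, for every nominal kernel $P$, it stops almost surely and with probability at least $1-\eta$,
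$$\widehat V\le V_P^{\widehat\pi}\le V_P^*\le\widehat V+\epsilon.\tag{3}$$
The *certification complexity* $N_\epsilon$ of $P^0$ is the infimum of $\mathbb E_{P^0}\tau$ over all certifiers.

**Notation.** We write $e_s$ for a point mass, $\mathrm{kl}$ for the binary KL divergence, and $\mathrm{Hel}^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. Unless called universal, constants may depend on $(P^0,r,\gamma,\delta)$ but not on $\epsilon$ or $\eta$.

## 3 Main Results

Two numbers govern an instance. The first is
$$\alpha=\max_s\min_{a\in\mathcal A^*(s)}\alpha_{s,a},\qquad
\alpha_{s,a}=\begin{cases}\infty&\text{if }\kappa>0\text{ and }D>0,\\ 1+D/g&\text{if }\kappa=0,\\ 0&\text{otherwise.}\end{cases}$$
The second is $C=\|W^*\|_\infty$, where $W^*$ solves
$$W(s)=\gamma\min_{a\in\mathcal A^*(s)}G_{s,a}(W),\qquad 
G_{s,a}(W)=\max_{q\in\mathcal Q_{s,a}}\left\{qW+D_{s,a}\left(\delta-\mathrm{KL}(q\|P^0_{s,a})\right)\right\}.\tag{4}$$
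In (4), both players are restricted to their optimal moves, and the adversary earns $D$ per unit of unspent budget. The map is a monotone $\gamma$-contraction with $G(0)=\kappa^+D$. So $W^*\ge0$ is unique, and $C>0$ exactly when $\alpha=\infty$.

| Case | Condition | Rate $\Psi(\epsilon)$ |
|---|---|---|
| 1 | $\alpha=\infty$ | $\epsilon^{-1}e^{C/\epsilon}$ |
| 2 | $2<\alpha<\infty$ | $(\epsilon\log(1/\epsilon))^{-\alpha}$ |
| 3 | $\alpha\le2$, some optimal row is regular | $\epsilon^{-2}$ |
| 4 | $\alpha\le2$, some optimal row is critical and none is regular | $(\epsilon\log(1/\epsilon))^{-2}$ |
| 5 | $\alpha\le2$, all optimal rows are saturated | $1$ |

*Table 2: The five cases and their rates.*

Our algorithm runs robust value iteration twice on a confidence box. Set
$$\ell=\log\frac{2S^2A}\eta,\qquad k_1=\left\lceil\log_2\frac{\ell}{\epsilon^2}\right\rceil,\qquad k_2=\left\lceil\log_2\frac{\ell}{\epsilon^2\log^2(e+1/\epsilon)}\right\rceil,$$
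$$j_k=1+\min\{k,|k-k_1|,|k-k_2|\},\qquad \ell_k=\ell+\log(14j_k^2).$$

**Algorithm 1 (Certified Robust Value Iteration).** For $k=0,1,\dots$:

1. Bring the number of samples per pair to $n=2^k$, and form the empirical kernel $\widehat P$.
2. Let $\mathcal B_k$ be the set of kernels whose entries satisfy $|\sqrt P-\sqrt{\widehat P}|\le\sqrt{\ell_k/n}$, and also $P\le\ell/n$ wherever $\widehat P=0$.
3. Let $V^-$ solve $V(s)=\max_a[r(s,a)+\gamma\min_{P\in\mathcal B_k}\sigma_{P_{s,a}}(V)]$. Define $V^+$ with $\max_P$ in place of $\min_P$.
4. If $\|V^+-V^-\|_\infty\le\epsilon$, return $V^-$ and a policy attaining the maximum in its equation.

To find the extrema in Step 3, start from the lower endpoints of the box and assign the remaining mass in increasing, or decreasing, order of $V$. This optimizes $\mathbb E_pe^{-\theta V}$ for all $\theta$ at once. Each backup therefore costs one sort and one evaluation of (2).

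### 3.1 Sample Complexity Upper Bounds

**Theorem 3.1.** Algorithm 1 is an $(\epsilon,\eta)$-certifier. On every instance, for all small $\epsilon$,
$$\mathbb E\tau=O(\Psi(\epsilon)\log(1/\eta)).$$
The one exception is Case 1 with a critical optimal row, where the factor $\epsilon^{-1}$ is replaced by $\epsilon^{-O(1)}$.

The next bound does not depend on the kernel.

**Theorem 3.2.** Let $0<\epsilon<\gamma H$ and $\Lambda=\gamma H(H-\epsilon)/\epsilon$. On every instance, Algorithm 1 satisfies
$$\mathbb E\tau=\widetilde O\left(S^2A\,\Lambda^6e^{\delta\Lambda}\right),$$
where $\widetilde O$ hides a universal constant and logarithms of $S,A,\Lambda,1+\delta$ and $1/\eta$.

### 3.2 Sample Complexity Lower Bounds

**Theorem 3.3.** In Cases 1–4, $N_\epsilon=\Omega(\Psi(\epsilon)\log(1/\eta))$ for all small $\epsilon$.

Case 1 can occur at any radius. It holds, for example, whenever the unique optimal action at some state leads deterministically to a state that does not minimize $V^*$.

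**Theorem 3.4.** Consider two absorbing states with rewards $0$ and $1$. For all $\delta>0$ and $0<\epsilon<\gamma H$,
$$N_\epsilon\ge\Lambda e^{\delta\Lambda}/200.$$

So the exponent $\delta\Lambda$ in Theorem 3.2 is exact. For large $\Lambda$, a bound polynomial in $\Lambda$ holds for all instances precisely when $\delta=O(\Lambda^{-1}\log\Lambda)$.

### 3.3 Worst-Path RL

Let $N_\epsilon^{p_0}$ be the certification complexity when correctness is required only for kernels whose positive entries are at least $p_0$. Thus $N_\epsilon^0=N_\epsilon$.

**Corollary 3.5.** Let $\delta>\log(1/p_\wedge)$. If every state has an optimal action whose support contains a minimizer of $V^*$, then $N_\epsilon=O(\log(1/\eta))$. Otherwise, for all small $\epsilon>0$ and $p_0\ge0$,
$$N_\epsilon^{p_0}=\Theta\left(\min\left\{1/p_0,\ \epsilon^{-1}e^{C/\epsilon}\right\}\log(1/\eta)\right).$$
If optimal actions and worst successors are unique, and $s_0,a_0,s_1,\dots$ is the resulting worst path, then
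$$C=\max_{s_0}\sum_{i\ge0}\gamma^{i+1}\left(\delta+\log P^0(s_{i+1}\mid s_i,a_i)\right)\left(V^*(s_{i+1})-V^*(z)\right).$$

In this regime the optimal value and policy no longer change with $\delta$, but the cost of certifying them keeps growing exponentially in $\delta$.

### 3.4 Policies without Value Certificates

Let $N_\epsilon^{\rm pol}$ be the complexity when the algorithm returns only a deterministic stationary policy, and (3) is replaced by $\|V_P^*-V_P^{\widehat\pi}\|_\infty\le\epsilon$. The difficulty now comes from action gaps of order $\epsilon$. To include them, fix a vector $h$ and use the known rewards $r+\epsilon h$, assumed to lie in $[0,1]$. All quantities from Section 2 still refer to $r$.

Suppose each optimal row has a unique worst case $\underline P_{s,a}$, as happens when the values $V^*(s)$ are distinct. Put
$$\Pi^*=\prod_s\mathcal A^*(s),\qquad w_{s,a}=\gamma\kappa_{s,a}^+D_{s,a},\qquad J_b^\pi=(I-\gamma\underline P^\pi)^{-1}b^\pi,$$
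$$R(u)=\min_{\pi\in\Pi^*}\ \max_{h-uw\le b\le h}\ \max_{\pi'\in\Pi^*,\,s}\left[J_b^{\pi'}(s)-J_b^\pi(s)\right].$$
This is the minimax regret of an ordinary MDP whose rewards $b$ are known only up to intervals.

**Theorem 3.6.** Fix $\eta\le1/(4|\Pi^*|)$ and $u>0$, and let $\epsilon\to0$.

- If $R(u)<1$, then $\limsup\epsilon\log(1+N_\epsilon^{\rm pol})\le1/u$.
- If $R(u)>1$, then $\liminf\epsilon\log(1+N_\epsilon^{\rm pol})\ge1/u$.

In particular, for $h=0$ the limit exists and equals $R(1)$.

For example, give the rewarding state of Theorem 3.4 two actions with rewards $1$ and $1-\Gamma$, where $\Gamma/\epsilon$ is fixed. Then $R(u)=H(u\gamma\delta H-\Gamma/\epsilon)^+$, so
$$\log N_\epsilon^{\rm pol}\sim\frac{\gamma\delta H^2}{\epsilon+H\Gamma}.$$

### 3.5 Tightness of Upper and Lower Bounds

Algorithm 1 is also nearly optimal before the asymptotic rates set in.

**Theorem 3.7.** On every instance and for every $\epsilon>0$, with a universal constant,
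$$\mathbb E\tau=O\left(S^2A\,(1+N_\epsilon)\left[\log(SA/\eta)+\log\log(3+N_\epsilon)\right]\right).$$

The ratio contains no power of $H$, $1/p_\wedge$ or $e^\delta$, and both sides use the same $\epsilon$.

All five cases occur with one action and four states $s_0,s_1,s_2,z$. Give these states rewards $0,\beta,1,0$, where $0\le\beta<1$. State $s_0$ moves to $s_1$ or $s_2$ with probability $1/2$ each, and the other states move to $z$. Then $p_\wedge=1/2$. The row of $s_0$ has $\kappa=\delta-\log2$, $D=\beta$ and $g=1-\beta$. The other rows are saturated with zero drop.

**Below the threshold.** For $\delta<\log2$, the rate is $\epsilon^{-2}$.

**At the threshold.** For $\delta=\log2$, the rate is $(\epsilon\log(1/\epsilon))^{-\max\{2,\,1/(1-\beta)\}}$. Every real exponent from $2$ upward occurs.

**Above the threshold.** For $\delta>\log2$, the rate is $\epsilon^{-1}\exp(\gamma\beta(\delta-\log2)/\epsilon)$ if $\beta>0$, and it is bounded if $\beta=0$.

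## 4 Conclusion

Learning a KL-robust policy and knowing that one has learned it can differ exponentially in cost. The difference is controlled by the budget that the adversary leaves unspent and by the drop in value that an unseen transition could cause. A known floor on the transition probabilities is therefore a substantive modeling assumption. On the instances of Case 1, no stopping rule can replace it at polynomial cost.

## A Limitations

The constants in Theorems 3.1 and 3.3 depend on the instance. In Case 1 with a critical optimal row, we determine $C$ but not the polynomial prefactor. We have not optimized the factors $S^2A$ and $\Lambda^6$, and the analysis treats the fixed points in Algorithm 1 as exact. Theorem 3.6 covers deterministic policies and unique worst cases, and its stopping test is not claimed to be computationally efficient.

## B Upper Bound Analysis

We first reduce the stopping time to the diameter of a set of values, and then bound that diameter row by row. For a set of kernels $\mathcal K$, let
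$$\operatorname{diam}\mathcal K=\sup_{P,P'\in\mathcal K}\|V_P^*-V_{P'}^*\|_\infty.$$

### B.1 Validity and stopping time

Let $\mathcal K_k$ be the set of kernels whose entries satisfy $|\sqrt P-\sqrt{P^0}|\le2\sqrt{\ell_k/2^k}$, and also $P\le\ell/2^k$ wherever $P^0=0$.

**Lemma B.1.** Algorithm 1 returns an output violating (3) with probability at most $\eta$. If $\operatorname{diam}\mathcal K_k\le\epsilon$, then $\mathbb E\tau\le2SA\,2^k$.

*Proof.* Consider an entry with true value $y$ and empirical value $\widehat y$. Chernoff's bound and $\mathrm{kl}(\widehat y\|y)\ge(\sqrt{\widehat y}-\sqrt y)^2$ give
$$\Pr\left(|\sqrt{\widehat y}-\sqrt y|>x\right)\le2e^{-nx^2}.\tag{5}$$
If $\widehat y=0$ and $y>\ell/n$ in some round, then $\widehat y=0$ in the first round with $y>\ell/n$. This has probability at most $e^{-\ell}$. Since $\sum_kj_k^{-2}<7$, the true kernel lies outside some box with probability at most
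$$S^2A\Big(e^{-\ell}+2\sum_ke^{-\ell_k}\Big)\le\eta.$$
For $P\in\mathcal B_k$, monotonicity gives $V^-\le V_P^{\widehat\pi}\le V_P^*\le V^+$. This proves the first claim.

Choosing the extremal rows at the two fixed points shows that $V^\pm=V^*_{P^\pm}$ for some kernels $P^\pm$ in the box. So the algorithm stops whenever its box lies in $\mathcal K_k$.

The ratio $\ell_k/2^k$ is nonincreasing in $k$. By (5), $\mathcal B_{k+i}\not\subseteq\mathcal K_k$ has probability at most $2S^2Ae^{-2^i\ell_k}\le14^{-2^i}$. Therefore
$$\mathbb E\tau\le SA\,2^k\Big(1+\sum_{i\ge0}2^i14^{-2^i}\Big)\le2SA\,2^k.\qquad\square$$

### B.2 Uniform continuity and proof of Theorem 3.2

**Lemma B.2.** Let $0<x<1$ and $\mathrm{Hel}^2(p,p')\le x^6e^{-\delta/x}/72$. If $\mathrm{KL}(q'\|p')\le\delta$, then some $q$ with $\mathrm{KL}(q\|p)\le\delta$ is within total variation distance $x$ of $q'$.

*Proof.* Put $\xi=x^3/8$ and $t=\xi e^{-\delta/x}$. Write $p'=\mu+\nu$ with $\mu=\min\{p',(1+\xi)p\}$. Since
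$$p'\le(1+\xi)p+(1+1/\xi)(\sqrt{p'}-\sqrt p)^2,$$
the mass of $\nu$ is at most $t$. So $p$ and $p'$ are within total variation distance $\xi+t\le x^3/4$. If $\delta\le x^2/2$, Pinsker's inequality shows that $q=p$ works.

Otherwise, split $q'=q'\mu/p'+q'\nu/p'$. Let $y$ be the mass of the second part, and write the first part as $(1-y)\bar q$, taking $\bar q=p$ if $y=1$. The log-sum inequality and $(1-y)\log(1-y)\ge-y$ give
$$(1-y)\,\mathrm{KL}(\bar q\|p)\le\delta+\xi-y\log\frac y{et}.$$

- If $y\ge x/2$, then $\log(y/(et))\ge\delta/x+1/3$, so the right side is less than $\delta(1-y/x)$. Hence $y<x$ and $(1-x)\mathrm{KL}(\bar q\|p)\le\delta$.
- If $y<x/2$, the right side is at most $\delta+\xi+t\le\delta(1+x/2)$. Since $(1-x)/(1-y)\le1-x/2$, the same two conclusions hold.

By convexity, $q=(1-x)\bar q+xp$ lies in the ball around $p$. Both $q$ and $q'$ dominate $(1-x)\bar q$, so their distance is at most $x$. $\square$

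Suppose all rows of two kernels satisfy the hypothesis of Lemma B.2. Each kernel in one uncertainty set can then be coupled with a kernel in the other, so that under any given policy the trajectories agree through step $i$ with probability at least $(1-x)^i$. The robust values of every policy thus differ by at most
$$\sum_{i\ge0}\gamma^i\left(1-(1-x)^i\right)=\frac{\gamma xH^2}{1+\gamma xH}.$$
In particular, $\sigma_p(V)$ and $V_P^\pi$ are continuous in the center of the ball.

For $x=1/\Lambda$, the last bound equals $\epsilon$. Rows of two kernels in $\mathcal K_k$ have $\mathrm{Hel}^2\le16S\ell_k/2^k$. So Lemma B.1 applies once $2^k/\ell_k\ge1152S\Lambda^6e^{\delta\Lambda}$, which proves Theorem 3.2. The same argument gives almost sure termination for every $\epsilon>0$, so Algorithm 1 is a certifier. $\square$

### B.3 One-step estimates

Let $\mathcal N(\xi,t)$ be the set of kernels in which each row $p'$ satisfies $|p'-p|\le\xi p$ on the support of the corresponding row $p$ of $P^0$, and has mass at most $t$ outside that support. By (2), for any such row, any $U$ and any $\theta>0$,
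$$\sigma_{p'}(U)\ge m-\frac1\theta\log\left(e^\delta\left[(1+\xi)\mathbb E_pe^{-\theta(U-m)}+te^{\theta(m-\min U)}\right]\right).\tag{6}$$
Write $\varphi(u)=u/\log(1/u)$. For a critical row, let $s^\circ$ be a successor of value $m+g$.

**Lemma B.3.** For small $\xi$ and $t$, the change $d=\sigma_{p'}(V^*)-\sigma_p(V^*)$ satisfies the following.

- For a regular row, $-O(\xi+t)\le d\le O(\xi)$.
- For a critical row, $-O(\varphi(\xi+t^{1/\alpha_{s,a}}))\le d\le O(\varphi(\xi))$.
- For a saturated row, $d\le0$, with equality if $D=0$ or $t=0$.

*Proof.* Any $q$ with $\mathrm{KL}(q\|p)\le\delta-2\xi$ lies in the ball around $p'$. For a regular row, mix the worst case with $p$, giving $p$ the weight $2\xi/\delta$. For a saturated row, take $p_B$. For a critical row, take $(1-y)p_B+ye_{s^\circ}$ with $y=2\varphi(\xi)$. Its divergence from $p$ is at most
$$\delta+y\log\frac y{p(s^\circ)}\le\delta+y\log\xi=\delta-2\xi.$$
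These choices give the upper bounds.

The regular lower bound is (6) at $\theta^*$. For a critical row, put $u=\xi+t^{1/\alpha_{s,a}}$ and $\theta=g^{-1}\log(1/u)$. Then $e^\delta p(B)=1$, $e^{-\theta g}=u$ and $te^{\theta D}\le u$. The argument of the logarithm in (6) is therefore $1+O(u)$, as required. For a saturated row with $D=0$ or $t=0$, we have $V^*\ge m$ on the support of $p'$. $\square$

**Lemma B.4.** Fix $W\ge0$. For large $L$, put $U=V^*-W/L$. Uniformly over $\mathcal N(L^{-2},e^{-L}/L)$,
$$\sigma_{p'}(U)\ge\sigma_p(V^*)-G(W)/L-O(L^{-2}).$$
For a critical row, the error term is $O(L^{-2}\log L)$ instead.

*Proof.* For a regular row, use (6) at $\theta^*$. The terms in $\xi$ and $t$ cost $O(L^{-2})$. What remains is smooth in $U$, and its gradient at $V^*$ is the worst case $q$. Since $G(W)=qW$, Taylor's theorem gives the claim.

For a critical row, take $\theta=(2/g)\log L$. The argument of the logarithm in (6) is
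$$1+\theta\,p_BW/L+O(\theta^2/L^2).$$
Since $G(W)=p_BW$, the claim follows from $\log(1+y)\le y$.

For a saturated row, define
$$F(\lambda)=\max_{q\text{ on }B}\left\{qW+\lambda\left(\delta-\mathrm{KL}(q\|p)\right)\right\}.$$
For $\lambda>0$, the Gibbs variational formula gives $F(\lambda)=\lambda(\delta+\log Z_\lambda)$, where
$$Z_\lambda=\sum_{s'\in B}p(s')e^{W(s')/\lambda}\ge p(B).$$
Since $\kappa>0$, Slater's condition holds in (4), so $G(W)=F(\lambda_0)$ for some $\lambda_0\ge D$. Put $\lambda=\lambda_0+(1+\|W\|_\infty)/L$. The slope of $F$ is at most $\delta$, so $F(\lambda)\le G(W)+O(1/L)$.

Now use (6) with $\theta=L/\lambda$. The successors in $B$ contribute $Z_\lambda$ to the expectation. The other successors, if any, contribute at most $e^{(\|W\|_\infty-Lg)/\lambda}\le1/L$. Since $m-\min U\le\lambda$, the unseen mass contributes at most $te^L\le1/L$. Hence
$$\sigma_{p'}(U)\ge m-F(\lambda)/L-O(L^{-2}).\qquad\square$$

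### B.4 Proof of Theorem 3.1

Put $M=2^k/\ell$. For large $M$, we have $\mathcal K_k\subseteq\mathcal N(\xi,t)$ with
$$t=S/M,\qquad \xi^2=O\left(\frac{\ell_k}{\ell M}\right)=O\left(\frac{\log M}M\right),\tag{7}$$
uniformly in $\eta$. By Lemma B.1, it suffices to make the diameter at most $\epsilon$ with $M$ of the claimed order.

**Case 1.** Take the least $k$ with $M\ge SLe^L$. For large $L$, (7) gives $\mathcal K_k\subseteq\mathcal N(L^{-2},e^{-L}/L)$. Let $E_L=L^{-2}\log L$ if some optimal row is critical, and $E_L=L^{-2}$ otherwise.

Put $U=V^*-W^*/L$, and at each state use an action attaining the minimum in (4). Lemma B.4 gives $\mathcal T_PU\ge U-O(E_L)$. Lemma B.3 gives $\mathcal T_PV^*\le V^*+O(L^{-2})$. By (1),
$$\operatorname{diam}\mathcal K_k\le C/L+O(E_L).$$
When $E_L=L^{-2}$, this is at most $\epsilon$ for $L=C/\epsilon+K$ with $K$ a large constant. Otherwise take $L=C/\epsilon+K\log(1/\epsilon)$.

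**Cases 2–5.** A nonoptimal action falls short by a constant and gains at most $O(\xi)$, so it cannot raise $\mathcal T_PV^*$ above $V^*$. To bound the decrease at $s$, use an optimal action with $\alpha_{s,a}\le\alpha$. Lemma B.3 and (1) give
$$\operatorname{diam}\mathcal N(\xi,t)=O(\xi+t)+O\left(\varphi\left(\xi+t^{1/\max\{\alpha,2\}}\right)\right).$$
The first term is needed only if some optimal row is regular, and the second only if some optimal row is critical.

- In Case 2, take the least $k$ with $M\ge K\Psi(\epsilon)$. Then $\xi+t=o(\epsilon)$, and the second term is $O(K^{-1/\alpha}\epsilon)$.
- In Case 3, take $k=k_1+j$. Then $\xi+\sqrt t=O(\sqrt{j2^{-j}}\,\epsilon)$.
- In Case 4, take $k=k_2+j$. Then $\xi+\sqrt t=O(\sqrt{j2^{-j}}\,\epsilon\log(1/\epsilon))$, and only the second term is present.
- In Case 5, the diameter is zero once $M$ exceeds a constant.

Taking $K$ and $j$ to be large constants completes the proof. $\square$

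## C Lower Bound Proof

### C.1 Change of measure

Suppose $\mathrm{KL}(P^0_{s,a}\|P_{s,a})\le t$ for all rows. For any event $E$ determined at the stopping time,
$$t\,\mathbb E_{P^0}\tau\ge\mathrm{kl}\left(\Pr\nolimits_{P^0}(E)\,\|\,\Pr\nolimits_P(E)\right).\tag{8}$$
This is the inequality of [19]. It follows from the chain rule and data processing for the transcript stopped at $\min\{\tau,n\}$, with $n\to\infty$, and it does not need mutual absolute continuity.

**Lemma C.1.** Suppose $\|V^*_{P'}-V^*_{P''}\|_\infty>\epsilon$.

(a) If $\mathrm{KL}(P^0_{s,a}\|\cdot)\le t$ for all rows of $P'$ and $P''$, then $N_\epsilon\ge\log(1/\eta)/(6t)$.

(b) If $\mathrm{Hel}^2(P^0_{s,a},\cdot)\le t$ for all rows of $P'$ and $P''$, then $N_\epsilon\ge1/(100t)$.

*Proof.* No output satisfies (3) for both kernels. So for one of them, the output under $P^0$ is invalid with probability at least $1/2$. Part (a) follows from (8) and $\mathrm{kl}(1/2\|\eta)\ge\frac16\log(1/\eta)$.

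For (b), put $n=\lfloor8\mathbb E_{P^0}\tau\rfloor$. By Markov's inequality, for one of the two kernels, stopping by time $n$ with an output invalid for it has $P^0$-probability at least $7/16$. Under that kernel, this event has probability at most $1/8$.

Each query multiplies the Hellinger affinity of the two transcripts by at least $1-t/2$. Their total variation distance after $n$ queries is therefore at most $\sqrt{nt}$. Thus $nt\ge(5/16)^2$. $\square$

### C.2 Hard perturbations

For a row $p$ of $P^0$, let $p^{(t)}=(1-t)p+te_z$. Let $P^{(t)}$ be the kernel with these rows. For $t\le1/2$, we have $\mathrm{KL}(p\|p^{(t)})\le2t$. Since $z$ minimizes $V^*$, (2) gives $\sigma_{p^{(t)}}(V^*)\le\sigma_p(V^*)$.

**Lemma C.2.** The following hold for small $t$ and $\xi$.

(a) For fixed $W\ge0$ and $t=e^{-L}/L$,
$$\sigma_{p^{(t)}}(V^*-W/L)\le\sigma_p(V^*)-G(W)/L+O(L^{-2}).$$

(b) For a critical row with $D>0$, $\sigma_{p^{(t)}}(V^*)\le m-\Omega(\varphi(t^{1/\alpha_{s,a}}))$.

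(c) Let $p'=(1-\xi)p+\xi e_{s'}$, where $s'$ maximizes $V^*$ on the support of $p$. Then $\mathrm{KL}(p\|p')=O(\xi^2)$. The increase $\sigma_{p'}(V^*)-\sigma_p(V^*)$ is $\Omega(\xi)$ for a regular row and $\Omega(\varphi(\xi))$ for a critical row.

*Proof.* (a) Let $q$ attain $G(W)$. Put $\kappa'=\delta-\mathrm{KL}(q\|p)$ and $x=\max\{t,\kappa'/(L+\delta)\}$. If $x=t$, then $\mathrm{kl}(x\|t)=0$. Otherwise,
$$\mathrm{kl}(x\|t)\le x\left(L+\log(xL)\right)\le x(L+\delta)=\kappa'.$$
By the log-sum inequality, $(1-x)q+xe_z$ has divergence at most $\mathrm{kl}(x\|t)+\mathrm{KL}(q\|p)\le\delta$ from $p^{(t)}$. Its expectation of $V^*-W/L$ is at most
$$\sigma_p(V^*)-xD-qW/L+O(L^{-2}).$$
Since $x\ge\kappa'/L-O(L^{-2})$, the claim follows.

(b) Put $u=t^{1/\alpha_{s,a}}$ and $\rho=\log(1/u)$, so that $\log(u/t)=\rho D/g$. With $c=\min\{gp(s^\circ)/(2e),D/2\}$, set
$$y=\frac{cu}g,\qquad x=\frac{cu}D\Big(1+\frac1\rho\Big),\qquad q=(1-x-y)p_B+ye_{s^\circ}+xe_z.$$
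For small $t$, we have $t\le x\le u$. The states in $B$ contribute at most $\delta$ to $\mathrm{KL}(q\|p^{(t)})$. The state $s^\circ$ contributes at most $-y(\rho+1)$. The state $z$ contributes at most $x\rho D/g=y(\rho+1)$. So $q$ is feasible, and
$$qV^*=m+yg-xD=m-c\varphi(u).$$

(c) The divergence bound follows from Taylor's theorem, since $s'$ is in the support. For a regular row, $V^*$ is not constant on the support, so $\mathbb E_{p'}e^{-\theta^*V^*}=(1-c\xi)\mathbb E_pe^{-\theta^*V^*}$ for some $c>0$. For a critical row, the choice $\theta=g^{-1}\log(2e^\delta/\xi)$ gives
$$e^\delta\mathbb E_{p'}e^{-\theta(V^*-m)}\le1-\xi+e^{\delta-\theta g}=1-\xi/2.$$
In both cases, (2) gives the claim. $\square$

### C.3 Proof of Theorem 3.3

In each case we apply Lemma C.1(a) to $P^0$ and one perturbed kernel.

**Case 1.** Let $t=e^{-L}/L$ and $U=V^*-W^*/L$. Every optimal action has $\gamma G_{s,a}(W^*)\ge W^*(s)$, and every other action falls short by a constant. Lemma C.2(a) therefore gives $\mathcal T_{P^{(t)}}U\le U+O(L^{-2})$. By (1),
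$$\|V^*-V^*_{P^{(t)}}\|_\infty\ge C/L-K'/L^2\tag{9}$$
for a constant $K'$ and all large $L$. This exceeds $\epsilon$ for $L=C/\epsilon-K$ with $K$ a large constant. For this choice, $1/t=\Theta(\epsilon^{-1}e^{C/\epsilon})$.

**Case 2.** At some state $s$, all optimal actions have $\alpha_{s,a}\ge\alpha>2$. Each of their rows has $D>0$ and is saturated or critical. Lemma C.2(a) with $W=0$ and Lemma C.2(b) give
$$\mathcal T_{P^{(t)}}V^*(s)\le V^*(s)-\Omega(\varphi(t^{1/\alpha})).$$
Since $\mathcal T_{P^{(t)}}V^*\le V^*$, the value at $s$ falls by at least as much. Take $t=K(\epsilon\log(1/\epsilon))^\alpha$.

**Cases 3 and 4.** Apply Lemma C.2(c) to one optimal row, which is regular in Case 3 and critical in Case 4. The resulting kernel has $\mathcal T_PV^*\ge V^*$, so $V_P^*\ge\mathcal T_PV^*$. The value rises by more than $\epsilon$ for $\xi=K\epsilon$ and $\xi=K\epsilon\log(1/\epsilon)$, respectively. $\square$

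### C.4 Proof of Theorem 3.4

Let $x=1/\Lambda$ and $t=xe^{-\delta/x}$. Let the rewarding state move to the other state with probability $t$ under every action. Each row then has $\mathrm{Hel}^2\le2t$ from the original.

Since $\mathrm{kl}(x\|t)<x\log(x/t)=\delta$, the adversary can make this move with probability greater than $x$. The value then falls by more than $H-(1-\gamma+\gamma x)^{-1}=\epsilon$. Apply Lemma C.1(b). $\square$

## D Proofs of the Remaining Results

### D.1 Proof of Corollary 3.5

Every row is saturated, because $p(B)\ge p_\wedge$. So the instance is in Case 5 or Case 1, according to the stated condition. The formula for $C$ follows by unrolling (4).

For the upper bound under the promise, set the unseen entries of the box to zero once $\ell/n<p_0$. This preserves validity and only shrinks the box, so Theorem 3.1 still applies. Once $M>1/p_0$, the proof of Lemma B.1 applies with $\mathcal N(\xi,0)$ in place of $\mathcal K_k$. By Lemma B.3, that set has diameter zero.

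For the lower bound, use $P^{(t)}$ with $t$ the larger of $p_0$ and the value chosen in Case 1 of Section C.3. This kernel satisfies the promise. The right side of (9) is decreasing for large $L$, so it still exceeds $\epsilon$. $\square$

### D.2 Proof of Theorem 3.6

Put $L=1/(u\epsilon)$, $t=e^{-L}/L$ and $\mathcal N=\mathcal N(L^{-2},t)$. For $P\in\mathcal N$, define
$$b_P(s,a)=h(s,a)+\frac\gamma\epsilon\left[\sigma_{P_{s,a}}(V^*)-\sigma_{P^0_{s,a}}(V^*)\right].$$
Lemma B.3, and Lemma B.4 with $W=0$, give
$$h-uw-o(1)\le b_P\le h+o(1).$$
Conversely, let $h-uw\le b\le h$. By Lemma C.2(a) and continuity, we can choose rows $p^{(t_{s,a})}$ with $0\le t_{s,a}\le t$ so that $b_P=b+o(1)$. This kernel lies in $\mathcal N$.

**Linearization.** We claim that under the rewards $r+\epsilon h$, uniformly over $P\in\mathcal N$ and $\pi\in\Pi^*$,
$$V_P^\pi=V^*+\epsilon J^\pi_{b_P}+o(\epsilon).\tag{10}$$
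Let $U=V^*+\epsilon J^\pi_{b_P}$, and consider an optimal row $p$ and the corresponding row $p'$ of $P$. If $q$ and $q'$ are worst cases around $p'$ for $U$ and $V^*$, then
$$q(U-V^*)\le\sigma_{p'}(U)-\sigma_{p'}(V^*)\le q'(U-V^*).$$
Along any sequence with $\epsilon\to0$, every limit point of $q$ or $q'$ lies in the ball around $p$, by joint lower semicontinuity of KL. Its expectation of $V^*$ is $\sigma_p(V^*)$, by continuity of $\sigma$. By uniqueness, it equals $\underline P_{s,a}$. So $U$ satisfies the robust Bellman equation of $\pi$ up to $o(\epsilon)$, which proves (10).

By continuity, policies outside $\Pi^*$ stay suboptimal by a constant on $\mathcal N$. The loss of $\pi\in\Pi^*$ under $P$ is therefore
$$\epsilon\max_{\pi'\in\Pi^*,\,s}\left[J^{\pi'}_{b_P}(s)-J^\pi_{b_P}(s)\right]+o(\epsilon).$$

**Upper bound.** If $R(u)<1$, one policy is $\epsilon$-optimal on all of $\mathcal N$ for small $\epsilon$. Run Algorithm 1, but stop as soon as some deterministic policy is $\epsilon$-optimal on the whole box. The proof of Lemma B.1 and (7) give $\mathbb E\tau=O(\ell Le^L)$.

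**Lower bound.** Let $R(u)>1$. Under $P^0$, a correct algorithm returns some $\pi\in\Pi^*$ with probability at least $(1-\eta)/|\Pi^*|\ge3\eta$. Choose $b$ for which the regret of $\pi$ is at least $R(u)$, and realize it by a kernel $P$ as above. For small $\epsilon$, the policy $\pi$ is not $\epsilon$-optimal under $P$, so it is returned there with probability at most $\eta$. By (8),
$$\mathbb E_{P^0}\tau\ge\mathrm{kl}(3\eta\|\eta)\,Le^L/2.$$

Finally, $R(u)=uR(1)$ when $h=0$, which gives the stated limit. $\square$

### D.3 Proof of Theorem 3.7

Let $k$ be the least index with $\operatorname{diam}\mathcal K_k\le\epsilon$, which exists by Section B.2. By Lemma B.1, $\mathbb E\tau\le2SA\,2^k$, so we may assume $k\ge1$.

Two kernels in $\mathcal K_{k-1}$ have values more than $\epsilon$ apart. Their rows have $\mathrm{Hel}^2\le8S\ell_{k-1}/2^k$ from those of $P^0$. Lemma C.1(b) gives
$$2^k\le800\,SN_\epsilon\,\ell_{k-1}\le800\,SN_\epsilon\log(28S^2Ak^2/\eta).$$
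This implies $\log k=O(\log(SA/\eta)+\log\log(3+N_\epsilon))$. Substituting this back into the last display proves the theorem. $\square$
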